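# Variance Reduced Local Steps for Nonsmooth Nonconvex Optimization with Optimal Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training saves communication by letting workers take many local steps between synchronizations. The existing guarantees for this practice rely on smoothness or on some form of convexity, and ReLU networks have neither. We determine how many communication rounds are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz objective shared by $N$ workers. Let $F$ be the initial gap, $\sigma^2$ the gradient noise, $k$ the number of gradient calls per worker and round, and $\omega$ the amount by which the deviation between a local and the global gradient can change over distance $\delta$. For small $\epsilon$, the dimension-free min-max number of rounds is

$$\frac{F}{\delta\epsilon^3}\left(\frac{\sigma^2}{Nk}+\min\left\{G^2,\ \omega^2+\frac{G^2+\sigma^2}{k}\right\}\right),$$

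up to a factor $O(\log N)$, and up to absolute constants when $\sigma\le G$. The upper bound carries the drift correction of Variance Reduced Local SGD over to the nonsmooth setting and allows deviations of any size. The lower bound covers all randomized algorithms and unlimited message length. In particular, if the local losses are only known to be Lipschitz, then $\Omega(\delta^{-1}\epsilon^{-3})$ rounds are necessary even with two workers, exact gradients and arbitrarily many local steps.

## 1 Introduction

Large models are trained on data spread over many workers, and synchronizing these workers often costs more than computing gradients. Local steps reduce the number of synchronizations. When the workers hold different data, however, each of them drifts towards its own objective.

Liang et al. (2019) removed this obstacle for smooth nonconvex losses with Variance Reduced Local SGD (VRL-SGD). Each worker subtracts from its gradient the average deviation between local and global gradients in the preceding period. After one warm-up round, the size of the deviation disappears from the convergence rate. Only its change from one period to the next matters, and smoothness keeps that change small.

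Many losses used in practice are not smooth. For Lipschitz nonconvex functions the standard goal is a $(\delta,\epsilon)$-Goldstein stationary point, at which some convex combination of gradients taken within distance $\delta$ has norm at most $\epsilon$. One machine finds such a point with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients (Cutkosky et al., 2023), and distributed versions of that method communicate after every update. For nonsmooth *convex* losses, local steps lower the number of rounds from $\epsilon^{-2}$ to $\epsilon^{-1}$ (Lan et al., 2020; Scaman et al., 2018). To our knowledge, it has remained open whether local steps save any communication in the nonsmooth nonconvex case, and what the optimal number of rounds is.

This paper answers both questions. Our contributions are the following.

- We give a local-update method, VRL-O2N, that needs $O\big(\frac{F}{\delta\epsilon^3}(\omega^2+\frac{G^2+\sigma^2}{k})\big)$ rounds. With exact gradients it saves a factor $G^2/\omega^2$ in communication at no cost in the order of gradient complexity. The gradient variance among workers may be arbitrarily large.
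- We prove that every algorithm needs $\Omega\big(\frac{F}{\delta\epsilon^3}\min\{\omega,G\}^2\big)$ rounds, whatever the number of local steps. Thus the better dependence on $\epsilon$ that local steps give for convex losses has no counterpart here.
- We obtain the min-max round complexity in all parameters, up to $\log N$. It is attained by the better of VRL-O2N and the synchronous mini-batch method.

## 2 Related Work

The stationarity notion is due to Goldstein (1977), and Zhang et al. (2020) gave the first dimension-free rates for it. The online-to-nonconvex conversion of Cutkosky et al. (2023), in which an online learner chooses the update direction, attains the optimal rate for noisy gradients. Liu (2026) proves parallel lower bounds for a single weakly convex function under the Moreau envelope criterion. Lower bounds for a single function do not constrain communication once $k$ is large, because one worker can then solve the whole problem.

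Decentralized methods for Goldstein stationarity are developed by Lin et al. (2024), Sahinoglu and Shahrampour (2024), Chen et al. (2026) and Wan et al. (2026). These are the closest works in terms of the problem. We know of no matching communication lower bound for this setting, and of no proven saving from local steps. Under more structure, local computation has been analyzed for weakly convex losses (Yuan and Li, 2022) and nonsmooth convex losses (Palenzuela et al., 2025).

For smooth losses, drift corrections appear in DANE (Shamir et al., 2014), VRL-SGD and SCAFFOLD (Karimireddy et al., 2020). Their benefit under similar Hessians is studied by Murata and Suzuki (2021), Patel et al. (2022) and Tovmasyan et al. (2026). The first two also let a single worker perform the local steps. Our method combines the correction with the conversion above. Its inner and outer sequences resemble gradient sliding (Lan, 2016; Kovalev et al., 2022), and its outer update is an optimistic step (Rakhlin and Sridharan, 2013).

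Woodworth et al. (2021) determined the min-max complexity of intermittent communication for smooth convex losses and identical data. Our lower bound borrows several standard devices:

- the gated chain of Carmon et al. (2020) and the staggered maximum of Nemirovski (1994);
- the odd–even split of Arjevani and Shamir (2015);
- random rotations, as in Woodworth et al. (2018), and the Bernoulli oracle of Arjevani et al. (2023).

The new part is a chain that can be divided between workers without enlarging the Lipschitz constant or creating Goldstein stationary points. Table 1 compares the results.

**Table 1.** Rounds needed for a $(\delta,\epsilon)$-stationary point, with $\mathcal K=F/(\delta\epsilon^3)$.

| Reference | Rounds | Assumption on the workers |
|---|---|---|
| Cutkosky et al. (2023), mini-batched | $O(\mathcal K(G^2+\frac{\sigma^2}{Nk}))$ | none |
| Sahinoglu and Shahrampour (2024) | $O(\delta^{-1}\epsilon^{-3})$ | Lipschitz local losses |
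| Corollary 5.2 | $O(\mathcal K(\omega^2+\frac{G^2+\sigma^2}{k}))$ | bounded change of the deviation |
| Theorem 5.5(a) | $\Omega(\mathcal K\min\{\omega,G\}^2)$ for every $k$ | holds even under both assumptions |

## 3 Preliminary

### 3.1 Problem definition

There are $N\ge2$ workers, and the objective is

$$f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d .$$

Worker $i$ accesses $f_i$ through stochastic gradients $\nabla f_i(x,\xi)$. In one *round*, each worker makes up to $k$ sequential oracle calls, and then the workers exchange arbitrary messages. Algorithms may use shared randomness and may query any point. The goal is an output with $\mathbb E\|\nabla f(x_{\rm out})\|_\delta\le\epsilon$, where

$$\|\nabla f(x)\|_\delta=\min\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla f(y):\|y-x\|\le\delta\}\big\}.$$

### 3.2 Notations

- $\|\cdot\|$ is the Euclidean norm. $\Pi_r$ is the projection onto the centered ball of radius $r$, and $\Pi=\Pi_1$.
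- $h_i=f_i-f$. We call $\nabla h_i$ the *deviation* of worker $i$.
- $s_+=\max\{s,0\}$ and $[s]_0^1=\min\{s_+,1\}$.
- $\mathcal K=F/(\delta\epsilon^3)$ and $V^2=\omega^2+(G^2+\sigma^2)/k$.

### 3.3 Assumptions

**Assumption 1.** The $f_i$ are continuously differentiable, and the following hold.

1. **Lipschitz objective:** $\|\nabla f(x)\|\le G$ for all $x$, and $f(0)-\inf f\le F$.
2. **Bounded noise:** oracle calls use independent samples, are unbiased, and satisfy $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
3. **Bounded change of the deviation:** $\|\nabla h_i(x)-\nabla h_i(y)\|\le\omega$ for all $i$ whenever $\|x-y\|\le\delta$.

Differentiability is only a convenience, since no modulus of continuity is imposed on $\nabla f$. As in Cutkosky et al. (2023), Lipschitz losses are brought into this form by averaging over an arbitrarily small ball.

Item 3 follows from each of the usual conditions. It holds with $\omega=4G$ if every $f_i$ is $G$-Lipschitz, and with $\omega=2\zeta$ if $\|\nabla h_i\|\le\zeta$. It holds with $\omega=2\beta\delta$ if each $f_i$ is a common nonsmooth term plus a $\beta$-smooth term. It does not bound $\|\nabla h_i\|$.

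## 4 Algorithm

We state the method first and then explain its design.

### 4.1 Variance Reduced Local Online-to-Nonconvex Conversion

VRL-O2N keeps a model $x$, a local direction $u$, a reference direction $\hat u$ and corrections $\Delta_1,\dots,\Delta_N$. A *period* has three parts.

1. One worker takes $k$ local steps on the direction, using corrected gradients at probe points near $x$.
2. All workers measure their deviations at one randomly chosen probe.
3. The model moves along the direction that produced this probe.

The measurement is denoted $\mathrm{Sync}(w)$. Each worker $j$ averages $k$ fresh stochastic gradients at $w$ into $g_j$, and the result is the list of vectors $g_j-\frac1N\sum_l g_l$.

> **Algorithm 1: VRL-O2N**
>
> **Input:** number of epochs $M$, periods per epoch $P\ge2$, rate $\gamma$, step length $D=\delta/P$.
>
> **Warm-up:** set $x=0$ and $\Delta=\mathrm{Sync}(0)$.
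>
> **For** each epoch $l=1,\dots,M$, record $x^{l}=x$, set $u=\hat u=0$, and repeat the following period $P$ times.
>
> 1. Take the next active worker $i$ from any fixed schedule, and set $u_1=u$.
> 2. For $\tau=1,\dots,k$, worker $i$ draws $s_\tau$ uniformly from $[0,1]$ and computes
> $$w_\tau=x+s_\tau Du_\tau,\qquad v_\tau=\nabla f_i(w_\tau,\xi_\tau)-\Delta_i,\qquad u_{\tau+1}=\Pi\Big(u_\tau-\frac{\gamma v_\tau+u_\tau-\hat u}{4k}\Big).$$
> 3. Draw $J$ uniformly from $\{1,\dots,k\}$. Set $\Delta^+=\mathrm{Sync}(w_J)$ and $\bar u=\frac1k\sum_{\tau=1}^k u_\tau$.
> 4. Replace $(x,u,\hat u,\Delta)$ by $(x^+,u_{k+1},\hat u^+,\Delta^+)$, where
> $$x^+=x+Du_J,\qquad \hat u^+=\bar u+\gamma(\Delta_i^+-\Delta_i).$$
>
> **Output:** $x^{l}$ for a uniformly random $l\in\{1,\dots,M\}$.

A period takes two rounds, and each message consists of $O(1)$ vectors.

The corrections have the same structure as in VRL-SGD. They sum to zero, and for the active worker

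$$\mathbb E[\Delta_i^+\mid w_1,\dots,w_k]=\frac1k\sum_{\tau=1}^k\nabla h_i(w_\tau),\qquad \Delta_i^+=\Delta_i+\frac1\gamma(\hat u^+-\bar u).$$

The first identity says that the correction estimates the average deviation over the preceding period. The second is the update rule of Liang et al., with directions in place of models.

Nonsmoothness forces two changes. First, the loss at an average of local models can no longer be controlled by a second-order expansion. We therefore sample one direction instead of averaging, so that the expected change of $f$ is exactly a line integral.

Second, the vector $\nabla f_i(w)-\nabla h_i(w')$ mixes gradients from two points. It can be at distance of order $\omega$ from every convex combination of nearby gradients of $f$, so small corrected gradients do not by themselves certify stationarity. Measuring the deviation at a random probe turns this bias into zero-mean noise of size $\omega$, which averages out over $\omega^2/\epsilon^2$ periods.

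## 5 Theoretical Analysis

We begin with the convergence of the method.

**Theorem 5.1.** *Under Assumption 1, Algorithm 1 with $\gamma=1/(V\sqrt P)$ satisfies*

$$\mathbb E\|\nabla f(x_{\rm out})\|_\delta\le\frac{F}{\delta M}+\frac{8V}{\sqrt P}.$$

Balancing the two terms gives the round complexity.

**Corollary 5.2.** *If $\epsilon\le\min\{V,F/\delta\}$, then Algorithm 1 achieves $\mathbb E\|\nabla f(x_{\rm out})\|_\delta\le\epsilon$ in*

$$O\left(\frac{F}{\delta\epsilon^3}\Big(\omega^2+\frac{G^2+\sigma^2}{k}\Big)\right)\ \text{rounds.}$$

Both statements are proved in Appendix B.

**Remark 5.3. Warm-up.** Adding linear functions with zero sum to the $f_i$ does not change the iterates, because the warm-up absorbs them into the corrections. This is why the size of the deviation is absent from the bound.

**Remark 5.4. Communication Complexity.** Let $\epsilon\le\omega\le G$ and $k=\lceil(G^2+\sigma^2)/\omega^2\rceil$. The method then uses $O(\mathcal K\omega^2)$ rounds and $O(\mathcal K(G^2+\sigma^2))$ gradients per worker. The latter is the single-machine rate.

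For the lower bound, let $c>0$ be a sufficiently small absolute constant. Call $\Lambda>0$ *admissible* if

$$\epsilon\le\min\{c\Lambda,\ cF/\delta,\ \delta\Lambda^2/F\}.$$

Every fixed $\Lambda$ is admissible once $\epsilon$ is small.

**Theorem 5.5.** *Consider a randomized algorithm with $R$ rounds, in dimension at least $\mathrm{poly}(G/\epsilon)\log(2+NkR)$. In each case below there is an instance satisfying Assumption 1 on which $\|\nabla f(x_{\rm out})\|_\delta\ge2\epsilon$ with probability at least $0.9$.*

*(a) $\Lambda=\min\{\omega,G\}$ is admissible and $R\le c\,\mathcal K\Lambda^2$. Here the gradients are exact, and every $f_i$ and $h_i$ is $\Lambda$-Lipschitz.*

*(b) $G$ is admissible and*

$$R\le c\,\mathcal K\left(\frac{G^2}{k}+\frac{\sigma^2}{Nk}+\min\Big\{\frac{\sigma^2}{k},\frac{G^2}{\ln N}\Big\}\right).$$

*Here all $f_i$ are equal.*

*(c) $N$ is a multiple of 3, the workers form a path, and only neighbors exchange messages in a round. Moreover, $\Lambda=\min\{\omega,G\}$ is admissible and $R\le cN\mathcal K\Lambda^2$.*

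Let $R^*$ be the least number of rounds with which accuracy $\epsilon$ can be reached under Assumption 1 in every dimension, in the model of Section 3.1.

**Corollary 5.6.** *Suppose that $G$ is admissible, that $\omega$ is zero or admissible, and that $\epsilon\le V$. Put*

$$\mathcal R=\frac{F}{\delta\epsilon^3}\left(\frac{\sigma^2}{Nk}+\min\Big\{G^2,\ \omega^2+\frac{G^2+\sigma^2}{k}\Big\}\right).$$

*Then $\Omega(\mathcal R/\log N)\le R^*\le O(\mathcal R)$. If $\sigma\le G$ or $\omega\ge G$, then $R^*=\Theta(\mathcal R)$.*

The hard instance is built in Appendix C, and both statements are proved in Appendix D.

**Remark 5.7. Linear Speedup.** By (b), a successful method with fewer than $c\mathcal KG^2/\ln N$ rounds must have $kR=\Omega(\mathcal K(G^2+\sigma^2))$. Saving more than a logarithmic factor in communication therefore rules out any iteration speedup in $N$. This is why one active worker per period is enough.

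**Remark 5.8. Networks.** On any connected network, a round of Algorithm 1 can be simulated along a spanning tree in time proportional to the diameter. Part (c) shows that this factor is necessary on paths, where it has the order of the inverse square root of the spectral gap.

**Remark 5.9. Scope.** The lower bound concerns oracle access in high dimension. In low dimension, randomized smoothing trades a factor $1/\epsilon$ for $\sqrt d$. The first two terms in (b) are essentially single-machine bounds. We include them because the same instance yields them, and we claim no priority for them.

## 6 Conclusion & Future Work

For nonsmooth nonconvex losses, the communication that local computation cannot remove is $\Theta(\min\{\omega,G\}^2F/(\delta\epsilon^3))$ rounds. The size of the deviation between workers costs nothing, because a correction of the VRL-SGD type cancels it. Its change over distance $\delta$ costs quadratically for every algorithm.

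The results here are theoretical, and the method has not been evaluated empirically. It remains to close the $\log N$ gap for large noise, to treat radii $\delta$ below the admissible range, and to study workers that know their losses in full but send short messages.

## A Proof of the Bounds for One Period

Fix a period with active worker $i$. Sums over $\tau$ run from $1$ to $k$. Define

$$e=\Delta_i-\Delta_i^+,\qquad \mu=\frac1k\sum_\tau v_\tau+e,\qquad \bar g=\frac1k\sum_\tau\nabla f(w_\tau),\qquad X=\frac1k\sum_\tau\langle v_\tau,u_\tau\rangle+\langle e,u_J\rangle .$$

**Lemma 1.** *Under Assumption 1:*

1. *$\mathbb E\|e\|^2\le3V^2$ and $\mathbb E\|v_\tau\|^2\le4kV^2$.*
2. *$\mu-\bar g$ has mean zero given the history before the period, and $\mathbb E\|\mu-\bar g\|^2\le2V^2$.*
3. *$\mathbb EX=\mathbb E[f(x^+)-f(x)]/D$.*

*Proof.* Let $w^-$ be the point of the previous Sync. Write

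$$\Delta_i=\nabla h_i(w^-)+\zeta^-,\qquad \Delta_i^+=\nabla h_i(w_J)+\zeta^+,\qquad \nabla f_i(w_\tau,\xi_\tau)=\nabla f_i(w_\tau)+\zeta_\tau .$$

Each noise term has mean zero given everything drawn before it. We have $\mathbb E\|\zeta_\tau\|^2\le\sigma^2$, and independence across workers gives

$$\mathbb E\|\zeta^\pm\|^2\le\Big[\big(1-\tfrac1N\big)^2+\tfrac{N-1}{N^2}\Big]\frac{\sigma^2}{k}\le\frac{\sigma^2}{k}.$$

The points $w^-,w_1,\dots,w_k$ lie within $D\le\delta/2$ of $x$. Hence the values of $\nabla h_i$ at any two of them differ by at most $\omega$.

(1) We have

$$e=\nabla h_i(w^-)-\nabla h_i(w_J)+\zeta^--\zeta^+,\qquad v_\tau=\nabla f(w_\tau)+\nabla h_i(w_\tau)-\nabla h_i(w^-)-\zeta^-+\zeta_\tau .$$

Therefore $\mathbb E\|e\|^2\le2\omega^2+3\sigma^2/k$ and $\mathbb E\|v_\tau\|^2\le3G^2+3\omega^2+3\sigma^2/k+\sigma^2$.

(2) The old correction cancels in $\mu$, which leaves

$$\mu-\bar g=\frac1k\sum_\tau\zeta_\tau+\Big(\frac1k\sum_\tau\nabla h_i(w_\tau)-\nabla h_i(w_J)\Big)-\zeta^+ .$$

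The three terms are successive martingale differences. Their second moments are at most $\sigma^2/k$, $\omega^2$ and $\sigma^2/k$.

(3) Taking expectations over the noise and over $J$,

$$\mathbb EX=\mathbb E\,\frac1k\sum_\tau\big\langle\nabla f_i(w_\tau)-\nabla h_i(w_\tau),u_\tau\big\rangle=\mathbb E\,\frac1k\sum_\tau\langle\nabla f(w_\tau),u_\tau\rangle .$$

The variable $s_\tau$ is uniform and independent of $(x,u_\tau)$. So the $\tau$-th inner product has expectation $\mathbb E[f(x+Du_\tau)-f(x)]/D$. Finally, $x^+=x+Du_J$ with $J$ uniform and independent of the local steps. ∎

**Lemma 2.** *Let $\mathcal E(z)=\frac2\gamma\|u-z\|^2+\frac1{2\gamma}\|\hat u-z\|^2$ at the start of the period, and let $\mathcal E^+(z)$ be the same quantity at its end. There is a random variable $Z$ with $\mathbb EZ\le4\gamma V^2$ such that, simultaneously for all $\|z\|\le1$,*

$$X-\langle\mu,z\rangle\le\mathcal E(z)-\mathcal E^+(z)+Z .$$

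*Proof.* The local update is a projected step of size $\gamma/(4k)$ along $q_\tau=v_\tau+(u_\tau-\hat u)/\gamma$. Since $\Pi$ is nonexpansive,

$$\langle q_\tau,u_\tau-z\rangle\le\frac{2k}{\gamma}\big(\|u_\tau-z\|^2-\|u_{\tau+1}-z\|^2\big)+\frac{\gamma}{4k}\|v_\tau\|^2+\frac1{4k\gamma}\|u_\tau-\hat u\|^2 .$$

Put $S=\frac1k\sum_\tau\|u_\tau-\bar u\|^2$. We use the identities

$$2\langle u_\tau-\hat u,u_\tau-z\rangle=\|u_\tau-\hat u\|^2+\|u_\tau-z\|^2-\|\hat u-z\|^2,\qquad \frac1k\sum_\tau\|u_\tau-z\|^2=\|\bar u-z\|^2+S .$$

Average over $\tau$ and drop the terms $\|u_\tau-\hat u\|^2$, whose total coefficient is negative. This gives

$$\frac1k\sum_\tau\langle v_\tau,u_\tau-z\rangle\le\frac2\gamma\big(\|u_1-z\|^2-\|u_{k+1}-z\|^2\big)+\frac{\|\hat u-z\|^2-\|\bar u-z\|^2-S}{2\gamma}+\frac{\gamma}{4k^2}\sum_\tau\|v_\tau\|^2 .$$

Because $\hat u^+=\bar u-\gamma e$,

$$\langle e,\bar u-z\rangle=\frac{\|\bar u-z\|^2-\|\hat u^+-z\|^2}{2\gamma}+\frac\gamma2\|e\|^2 .$$

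Also $\langle e,u_J-\bar u\rangle\le\frac\gamma2\|e\|^2+\frac1{2\gamma}\|u_J-\bar u\|^2$. Adding these three relations proves the inequality with

$$Z=\frac{\gamma}{4k^2}\sum_\tau\|v_\tau\|^2+\gamma\|e\|^2+\frac{\|u_J-\bar u\|^2-S}{2\gamma}.$$

The last term has mean zero, so Lemma 1(1) gives $\mathbb EZ\le4\gamma V^2$. ∎

## B Proof of Theorem 5.1 and Corollary 5.2

Fix epoch $l$, index its periods by $r=1,\dots,P$, and let $x^{l+1}$ be the model at its end. At its start $u=\hat u=0$, so $\mathcal E(z)\le5/(2\gamma)$.

Sum Lemma 2 over the epoch, and choose a unit vector $z$ with $-\langle\sum_r\mu_r,z\rangle=\|\sum_r\mu_r\|$. This choice is allowed because the lemma holds for all $z$ at once. Take expectations, apply Lemma 1(3), and divide by $P$. Since $DP=\delta$,

$$\frac{\mathbb E[f(x^{l+1})-f(x^{l})]}{\delta}+\mathbb E\Big\|\frac1P\sum_r\mu_r\Big\|\le\frac{5}{2\gamma P}+4\gamma V^2=\frac{13V}{2\sqrt P}.$$

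By Lemma 1(2), $\mathbb E\|\frac1P\sum_r(\mu_r-\bar g_r)\|\le\sqrt2\,V/\sqrt P$. All probes of the epoch lie within $\delta$ of $x^l$, so $\|\nabla f(x^l)\|_\delta\le\|\frac1P\sum_r\bar g_r\|$. Therefore

$$\mathbb E\|\nabla f(x^l)\|_\delta\le\frac{\mathbb E[f(x^{l})-f(x^{l+1})]}{\delta}+\frac{8V}{\sqrt P}.$$

Averaging over $l$ proves the theorem.

For the corollary, take $M=\lceil2F/(\delta\epsilon)\rceil$ and $P=\lceil256V^2/\epsilon^2\rceil$. The algorithm uses $2MP+1=O(\mathcal KV^2)$ rounds. ∎

## C Proof of the Properties of the Hard Instance

The instance is a chain of $n$ blocks with $m$ coordinates each. Its main part is flat in every coordinate that is close to zero. A steep penalty of tiny height restores a slope in the first such coordinate of a block. Some workers see this slope only at odd coordinates, and others only at even ones.

The notation in Appendices C and D is independent of Algorithm 1. Let $m$ be a positive multiple of 32 and let $1\le n\le m$. Put

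$$L=m^{-8},\qquad \eta=\frac{L}{4m},\qquad B=m^6,\qquad T=\frac{nm}{16}.$$

A coordinate is called *idle* if its absolute value is at most $\eta$.

### C.1 The penalty

For $b\in[0,1]^m$ define

$$W(b)=\min_{0\le s\le1}\Big\{s+\sum_{t=1}^m\kappa(b_t)(b_t-s)_+\Big\},\qquad \kappa(b_t)=\min\big\{1,\sqrt{L/b_t}\big\},\quad\kappa(0)=1 .$$

This is a maximum in which entries above $L$ are discounted. For $a\in\{1,2\}$ and $y\in\mathbb R^m$, let $W_a(y)=W(b)$, where

$$b_t=[L-3\eta t-\tilde y_t]_0^1,\qquad \tilde y_t=\begin{cases}y_t,&t\equiv a\pmod 2,\\ \operatorname{sign}(y_t)(|y_t|-\eta)_+,&\text{otherwise.}\end{cases}$$

If $y_t$ is idle, then $|b_t-(L-3\eta t)|\le\eta$. Hence on the idle coordinates $b_t$ lies in $(0,L)$, has weight $\kappa(b_t)=1$, and is strictly decreasing in $t$.

**Lemma 3.** *The function $W_a$ is Lipschitz, and $0\le W_a\le m^{-3}$. Moreover:*

1. *Almost everywhere, $\partial_tW_a\le0$ for all $t$ and $\|\nabla W_a\|_1\le1$.*
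2. *For almost every $y$ that has an idle coordinate, $-\sum_t\partial_tW_a(y)\ge3/8$ for at least one $a$.*
3. *On the set where $y_{t_0},\dots,y_m$ are all idle, $W_a$ does not depend on $y_{t_0+1},\dots,y_m$. If $t_0\not\equiv a\pmod2$, it does not depend on $y_{t_0}$ either.*

*Proof.* $W$ is a minimum of nonnegative, uniformly Lipschitz functions. Taking $s=0$ gives $W\le m\sqrt L=m^{-3}$.

Sort the $b_t$ in decreasing order, breaking ties by index. Let $t^*$ be the first index in this order at which the cumulative weight reaches 1, and let $A$ be the set of indices before it. If there is no such index, let $A$ contain all indices and read $b_{t^*}$ as 0. The expression defining $W$ is convex in $s$, and its one-sided derivatives show that $s=b_{t^*}$ is a minimizer. Thus

$$W(b)=b_{t^*}+\sum_{t\in A}\kappa(b_t)(b_t-b_{t^*}). \tag{1}$$

Set $\pi_t=\kappa(b_t)$ for $t\in A$, set $\pi_{t^*}=1-\sum_{t\in A}\pi_t$ if $t^*$ exists, and set $\pi_t=0$ otherwise. Then $0\le\pi_t\le\kappa(b_t)$ and $\sum_t\pi_t\le1$, with equality when $t^*$ exists.

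For $t\in A$ we have $\kappa(b_t)<1$, so $b_t\kappa'(b_t)=-\kappa(b_t)/2$. It follows that, for every $t$, the derivative of the right side of (1) in $b_t$ lies in $[\pi_t/2,\pi_t]$.

There are finitely many pairs $(A,t^*)$, and two Lipschitz functions have equal gradients almost everywhere on a set where they agree. So for almost every $y$ we may compute $\nabla W_a(y)$ by differentiating (1). Since $db_t/dy_t\in\{0,-1\}$, item 1 follows.

For item 2, let $t_0$ be the first idle coordinate and take $a\equiv t_0$. As $\kappa(b_{t_0})=1$, the index $t^*$ exists, and $\pi_t>0$ implies $b_t\ge b_{t_0}>0$. Such a $t$ either equals $t_0$ or is not idle. In both cases $db_t/dy_t=-1$ unless $b_t=1$. The indices with $b_t=1$ carry $\pi$-mass at most $m\sqrt L\le1/4$. Hence $-\sum_t\partial_tW_a\ge\frac12\cdot\frac34$.

For item 3, the minimum defining $W$ may be restricted to $s\ge b_{t_0}$, because $\kappa(b_{t_0})=1$. The terms with $t>t_0$ vanish there. If $t_0\not\equiv a$, then $b_{t_0}$ is constant while $y_{t_0}$ is idle. ∎

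### C.2 The chain

Write $y\in\mathbb R^{nm}$ as blocks $y_1,\dots,y_n\in\mathbb R^m$. With $\psi(z)=[16z-1]_0^1$ and $z_0=1$, define

$$z_j=\frac1m\sum_t[y_{j,t}-\eta]_0^1,\qquad \nu_j=\psi(z_{j-1})(1-z_j),\qquad \lambda=\Pi(\nu)\in\mathbb R^n,$$

$$H(y)=-m\sum_{j=1}^n\psi(z_{j-1})z_j+\sum_{j,t}(-y_{j,t}-\eta)_+,\qquad \Gamma_a(y)=m\sum_{j=1}^n\lambda_jW_a(y_j).$$

Put $\phi_0=H$ and $\phi_a=H+\Gamma_a$ for $a=1,2$.

We record some elementary bounds. The function $H$ is nonincreasing in each coordinate, with slope at most 17 in absolute value. So it is $17m$-Lipschitz, and $H\ge-nm$. The map $y\mapsto\lambda$ is $(17/\sqrt m)$-Lipschitz, with $0\le\lambda_j\le\nu_j$ and $\|\lambda\|\le1$. By Lemma 3, $0\le\Gamma_a\le1$, and almost everywhere

$$\big\|\nabla\Gamma_a(y)-m\big(\lambda_j\nabla W_a(y_j)\big)_{j\le n}\big\|\le m\cdot\frac{17}{\sqrt m}\cdot\sqrt n\,m^{-3}\le\frac{17}{m^2}. \tag{2}$$

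Therefore $\Gamma_a$ is $2m$-Lipschitz and $\phi_a$ is $19m$-Lipschitz.

The *level* of coordinate $(j,t)$ is $(j-1)m/16+t$. It has the same parity as $t$. We say that type $a$ *sees* level $\ell$ if $a\in\{1,2\}$ and $a\equiv\ell\pmod 2$.

**Lemma 4.** *Let $\ell\ge0$, and suppose all coordinates of $y$ of level above $\ell$ are idle. Then $\phi_a(y)$ is unchanged when the coordinates of level above $\ell+1$ are set to zero. If type $a$ does not see level $\ell+1$, the coordinates of that level may be set to zero as well.*

*Proof.* Zeroing idle coordinates does not affect $H$ or $\lambda$. Fix a block $j$ and let $t_0=\ell+1-(j-1)m/16$.

- If $t_0>m$, no coordinate of the block is changed.
- If $1\le t_0\le m$, apply Lemma 3(3), noting that $t_0\equiv\ell+1\pmod 2$.
- If $t_0\le0$, then $j\ge2$ and block $j-1$ has fewer than $m/16$ coordinates that are not idle. Hence $z_{j-1}\le1/16$ and $\lambda_j=0$. ∎

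### C.3 The embedding

Let $U\in\mathbb R^{d\times nm}$ have orthonormal columns, and put $y(x)=U^\top\Pi_{2B}(x)$. Define

$$\Phi_a(x)=\phi_a(y(x))+40m(\|x\|-B)_+ .$$

Let $\bar\Phi_a$ be the convolution of $\Phi_a$ with a fixed smooth probability density supported in the ball of radius $\eta/2$. Fix weights $\theta_0\ge0$ and $\theta_1,\theta_2\ge1/3$ with sum 1. Write $\phi$, $\Phi$ and $\bar\Phi$ for the corresponding weighted averages over $a$.

The bounds of Section C.2 show that $\bar\Phi_a$ is smooth and $60m$-Lipschitz, and that $\bar\Phi_a-\bar\Phi$ is $4m$-Lipschitz. Since $H=0$ when all coordinates are idle, we also have $\bar\Phi(0)-\inf\bar\Phi\le1+nm\le2nm$.

**Lemma 5.** *If all coordinates of $y(x)$ of level above $T$ are idle, then $\|\nabla\bar\Phi(x)\|_{\sqrt m/100}\ge\sqrt m/20$.*

*Proof.* Let $r_0=\sqrt m/50$. It suffices to find a vector of norm at most 1 whose inner product with $\nabla\Phi(x')$ is at most $-\sqrt m/20$ for almost every $x'$ within $r_0$ of $x$. Indeed, on the ball of radius $r_0/2$ such an inequality survives the convolution, and it passes to convex combinations.

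Suppose first that $\|x\|>B+r_0$. Then $\|x'\|>B$, and the angle between $x$ and $x'$ is below $\pi/3$. The vector $-x/\|x\|$ gives an inner product of at most $19m-20m=-m$.

Now suppose that $\|x\|\le B+r_0$, so that $\Pi_{2B}$ is the identity on the ball. By (2), $\nabla\phi(y)$ is within $17/m^2$ of

$$g(y)=\nabla H(y)+m\sum_{a=1}^2\theta_a\big(\lambda_j\nabla W_a(y_j)\big)_{j\le n}.$$

Every summand here is coordinatewise nonpositive. We claim that, almost everywhere and for every $j$,

$$-\sum_t g_{j,t}(y)\ge\frac m8\lambda_j(y). \tag{3}$$

If block $j$ has an idle coordinate, this follows from Lemma 3(2) and $\theta_a\ge1/3$. Otherwise, at least $m(1-z_j)$ coordinates of the block are below $1+\eta$ and not idle. At each of them $-\partial_{j,t}H\ge\psi(z_{j-1})$. The left side of (3) is then at least $m\nu_j\ge m\lambda_j$.

Let $y^0=y(x)$ and $\lambda^0=\lambda(y^0)$. The hypothesis gives $z_n(y^0)\le1/16$. The first $j$ with $z_j(y^0)<1/8$ has $\nu_j(y^0)\ge7/8$, so $\|\lambda^0\|\ge7/8$. Define a unit vector $u$ by $u_{j,t}=\lambda_j^0/(\sqrt m\,\|\lambda^0\|)$. For almost every $y$ within $r_0$ of $y^0$, (3) yields

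$$-\langle g(y),u\rangle\ge\frac{\sqrt m}{8}\cdot\frac{\langle\lambda(y),\lambda^0\rangle}{\|\lambda^0\|}\ge\frac{\sqrt m}{8}\Big(\frac78-\frac{17}{50}\Big)\ge\frac{\sqrt m}{16}.$$

It remains to handle the radial term. Obtain $\tilde u$ from $u$ by zeroing the entries at which $y^0_{j,t}>m$. These coordinates exceed 2 throughout the ball, and $\phi$ does not depend on them there. So $\langle\nabla\phi,\tilde u\rangle=\langle\nabla\phi,u\rangle$.

Since $\tilde u\ge0$ and $\|\tilde u\|_1\le\sqrt{nm}\le m$, we have $\langle U\tilde u,x'\rangle\le m(m+r_0)\le2m^2$. The radial term is active only where $\|x'\|\ge B$, so its derivative along $U\tilde u$ is at most $80m^3/B$. Altogether, for $m\ge32$,

$$\langle\nabla\Phi(x'),U\tilde u\rangle\le-\frac{\sqrt m}{16}+\frac{17}{m^2}+\frac{80}{m^3}\le-\frac{\sqrt m}{20}. \qquad ∎$$

### C.4 The oracles

Let $U^{[\ell]}$ be $U$ with its columns of level above $\ell$ replaced by zero. A superscript $[\ell]$ on a function means that it is built from $U^{[\ell]}$. These truncated functions are also $60m$-Lipschitz. Let $\ell(x)$ be the largest level of a coordinate of $y(x)$ whose absolute value exceeds $\eta/4$, with $\ell(x)=0$ if there is none. We use two kinds of oracle.

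- The *exact oracle of type $a$* returns $\nabla\bar\Phi_a(x)$.
- The *noisy oracle* draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns
$$\nabla\bar\Phi^{[\ell(x)]}(x)+\frac\xi p\Big(\nabla\bar\Phi(x)-\nabla\bar\Phi^{[\ell(x)]}(x)\Big).$$
It is unbiased for $\nabla\bar\Phi(x)$, and its variance is at most $(120m)^2(1-p)/p$.

We may assume that every worker makes exactly $k$ calls per round. Counting the output as a final query, there are $Q=NkR+1$ queries.

Each query receives two labels. Its *input level* is the largest output level among the queries whose answers can have reached it, or 0 if there are none. Its *output level* equals its input level $\ell$, with two exceptions in which it is $\ell+1$:

- the oracle is exact and its type sees level $\ell+1$;
- the oracle is noisy and $\xi=1$.

The labels depend only on the communication pattern and the coins $\xi$.

**Lemma 6.** *Let $U$ be uniformly random, and let $d\ge nm+128B^2\eta^{-2}\ln(40Qnm)$. With probability at least $0.95$, every query $x$ has $\ell(x)$ at most its input level.*

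*Proof.* Condition on the coins and on the randomness of the algorithm. Consider a modified run in which each query is answered by the oracle built from $U^{[\ell']}$, where $\ell'$ is its output level.

By induction, a query $x$ of input level $\ell$ in the modified run is a function of $U^{[\ell]}$. Given $U^{[\ell]}$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-nm$. For $v$ uniform on the unit sphere of $\mathbb R^{d'}$ and a fixed vector $w$, one has $\Pr(|\langle v,w\rangle|>s\|w\|)\le2e^{-d's^2/2}$ (Ball, 1997). Since $\|\Pi_{2B}(x)\|\le2B$, a given coordinate of $y(x)$ of level above $\ell$ exceeds $\eta/4$ in absolute value with probability at most

$$2\exp\big(-(d-nm)\eta^2/(128B^2)\big).$$

A union bound proves the assertion for the modified run.

On this event, consider a query $x$ of input level $\ell$. For every $x'$ within $3\eta/4$ of $x$, all coordinates of $y(x')$ of level above $\ell$ are idle. By Lemma 4, $\bar\Phi_a$ agrees near $x$ with $\bar\Phi_a^{[\ell+1]}$, and also with $\bar\Phi_a^{[\ell]}$ if type $a$ does not see level $\ell+1$. Truncation does not change $\ell(x)$, and the noisy answer with $\xi=0$ uses only columns of level at most $\ell(x)\le\ell$. Hence each modified answer equals the true answer. By induction the two runs coincide. ∎

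## D Proof of Theorem 5.5 and Corollary 5.6

**Scaling.** Let $\Lambda=\min\{\omega,G\}$ in parts (a) and (c), and let $\Lambda=G$ in part (b). Take $m$ to be the largest multiple of 32 not exceeding $(\Lambda/(2400\epsilon))^2$, and set

$$n=\min\Big\{m,\Big\lfloor\frac{F}{8000\,\delta\epsilon}\Big\rfloor\Big\}.$$

Admissibility gives $m\ge32$, $n\ge1$ and $F/(\delta\epsilon)\le\Lambda^2/\epsilon^2$. Hence $T\ge c_1\mathcal K\Lambda^2$ for an absolute constant $c_1>0$.

Replace each function $\bar\Phi_a(x)$ by $\alpha\rho\,\bar\Phi_a(x/\rho)$, where $\alpha=40\epsilon/\sqrt m$ and $\rho=100\delta/\sqrt m$, and scale the oracles accordingly. The scaled instance has the following properties.

- Every local loss has Lipschitz constant at most $60m\alpha\le\Lambda$.
- Every deviation has norm at most $4m\alpha\le\Lambda/2$.
- The initial gap is at most $2nm\alpha\rho=8000n\delta\epsilon\le F$.

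Suppose that the output has input level at most $T$ and that the event of Lemma 6 holds. Then Lemma 5 gives $\|\nabla f(x_{\rm out})\|_\delta\ge\alpha\sqrt m/20=2\epsilon$. It therefore suffices to show that the final level is at most $T$ with probability at least $0.95$. Averaging over $U$ then yields a fixed instance, and the dimension required by Lemma 6 has the stated form.

**Part (a).** Give type 1 to $\lceil N/2\rceil$ workers and type 2 to the rest, with exact oracles. Then $\theta_1,\theta_2\ge1/3$, and Assumption 1 holds. A worker that raises the level from $\ell$ to $\ell+1$ does not see level $\ell+2$. So each round raises the level by at most one, whatever $k$ is. The final level is at most $R\le T$.

**Part (b).** Take $\theta_1=\theta_2=1/2$. Give every worker the scaled function $\bar\Phi$ and the noisy oracle with $p=\min\{1,4G^2/\sigma^2\}$. The deviations vanish, and the variance is at most $4G^2(1-p)/p\le\sigma^2$.

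In one round the level rises by $Y$, the maximum of $N$ binomial $(k,p)$ variables. We have $\mathbb EY\le k$ and $\mathbb EY\le Nkp$. Jensen's inequality also gives

$$\mathbb EY\le\ln\big(N(1+(e-1)p)^k\big)\le\ln N+2kp .$$

Since $G^2/p\ge\sigma^2/4$, it follows that

$$\frac{G^2}{\mathbb EY}\ge\max\Big\{\frac{G^2}{k},\ \frac{\sigma^2}{4Nk},\ \min\Big\{\frac{\sigma^2}{16k},\frac{G^2}{2\ln N}\Big\}\Big\}.$$

For small $c$, the hypothesis on $R$ therefore implies $R\,\mathbb EY\le T/20$. By Markov's inequality, the final level is at most $T$ with probability at least $0.95$.

**Part (c).** Give types 1, 0 and 2 to the first, middle and last third of the path, with exact oracles. Odd levels are created only in the first third, and even levels only in the last. So for $\ell\ge1$, level $\ell+1$ first appears at least $N/3$ rounds after level $\ell$. The final level is at most $1+3R/N$. Since $T\ge2$, this is at most $T$ whenever $R\le NT/6$. ∎

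**Proof of Corollary 5.6.** Corollary 5.2 gives $R^*=O(\mathcal KV^2)$. The workers can also act as a single machine, by averaging $Nk$ gradients at a common point in each round. Apply Theorem 5.1, whose proof is valid for one worker, to that machine with $k=1$, $\omega=0$ and variance $\sigma^2/(Nk)$. This gives $R^*=O(\mathcal K(G^2+\sigma^2/(Nk)))$, which is the bound of Cutkosky et al. (2023). The smaller of the two bounds is $O(\mathcal R)$.

For the lower bound, an algorithm covered by Theorem 5.5 has expected error at least $1.8\epsilon$. Parts (a) and (b) together give

$$R^*=\Omega\left(\mathcal K\Big(\min\{\omega,G\}^2+\frac{G^2}{k}+\frac{\sigma^2}{Nk}+\min\Big\{\frac{\sigma^2}{k},\frac{G^2}{\ln N}\Big\}\Big)\right).$$

With $\ln N$ replaced by 1, the expression inside $\Omega$ is at least $\mathcal R$. Hence $R^*=\Omega(\mathcal R/\log N)$. If $\sigma\le G$ or $\omega\ge G$, the first three terms alone give $\Omega(\mathcal R)$. ∎
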